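# Random Vertex Selection in the Semismooth Newton Method for the Nearest Doubly Stochastic Matrix Can Take Doubly Exponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified semismooth Newton method of Hu, Im, Li and Wolkowicz moves to a vertex of an equivalence class before each Newton step, and picks this vertex at random to avoid cycling. We determine what the choice of vertex can achieve in the worst case. No choice prevents cycling, already for $4\times4$ matrices. When some choice leads to termination, the best choice needs $n^{\Theta(n)}$ iterations in the worst case. When the random choice terminates almost surely, its worst-case expected number of iterations is $2^{n^{\Theta(n)}}$. The doubly exponential bound is attained on instances that both deterministic versions of the same vertex procedure solve in $O(n)$ iterations. The lower bounds hold for matrices with $O(\log n)$-bit entries and survive inverse polynomial perturbations.

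## 1 Introduction

On a degenerate problem, a Newton-type method has to decide which linear system to solve. For the nearest doubly stochastic matrix problem, Hu, Im, Li and Wolkowicz [12] make this decision geometrically. The dual vectors that give the same primal matrix form a polyhedron, and each vertex of it carries a nonsingular generalized Jacobian. Their method moves to a vertex and takes a full Newton step. Near the solution any vertex will do. For the global phase, they raise the possibility of cycling, compare it with cycling in the simplex method, and report that they saw no cycles when the vertex was chosen at random.

In the simplex method, the freedom to choose a pivot is enough to guarantee termination. In this paper we ask how much the freedom to choose a vertex is worth, and what it costs to leave the choice to chance. We answer both questions with upper and lower bounds that match up to a constant factor in the top exponent.

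### 1.1 Preliminaries

#### 1.1.1 Optimality Conditions and Active Sets

Let $\hat X\in\mathbb R^{n\times n}$ with $n\ge2$. For $y=(c,r)\in\mathbb R^{2n-1}$, with the convention $r_n=0$, put
$$
Y(y)_{ij}=\hat X_{ij}+r_i+c_j,\qquad X(y)=Y(y)_+,\qquad S(y)=\{(i,j):Y(y)_{ij}\ge0\}.
$$
We call $S(y)$ the *active set*. Let $F(y)$ list the column sums and the first $n-1$ row sums of $X(y)$, each minus one. Then $X(y)$ is the doubly stochastic matrix nearest to $\hat X$ in the Frobenius norm exactly when $F(y)=0$ [12, Theorem 1.1].

We view a set of positions as a bipartite graph on all $2n$ rows and columns. The *blocks* of $X(y)$ are the components of its support. The *equivalence class* of $y$ is the polyhedron $[y]=\{\tilde y:X(\tilde y)=X(y)\}$. To *shift* a set of rows and columns means to add a number to its $r_i$ and subtract the same number from its $c_j$.

**Lemma 1.1** ([12, Lemmas 2.3 and 3.12, Theorems 3.9 and 3.10]).

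1. *If $S$ is connected, there is a unique vector $y_S$ such that the entries of $Y(y_S)$ in $S$ sum to one in each row and column.*
2. *The class $[y]$ consists of the vectors obtained from $y$ by shifting the blocks that do not contain the last row, so that all entries of $Y$ between different blocks remain nonpositive. In particular, $[y]=\{y\}$ if $X(y)$ is connected.*
3. *The class $[y]$ has a vertex, and $\tilde y\in[y]$ is a vertex if and only if $S(\tilde y)$ is connected.*

The Newton step from a vertex $\tilde y$ with the maximal generalized Jacobian solves the linear system in item 1 for $S=S(\tilde y)$. Hence Algorithm 3.1 of [12], with zero tolerance, is
$$
\boxed{\text{while }F(y^t)\ne0:\quad\text{choose a vertex }\tilde y^t\text{ of }[y^t]\text{ and set }y^{t+1}=y_{S(\tilde y^t)}.}\tag{1.1}
$$
An *execution* is any sequence of iterates allowed by (1.1).

#### 1.1.2 Vertex Rules

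The procedure in [12, Theorem 3.15] finds a vertex as follows. While $S(y)$ is disconnected, split the rows and columns into two parts with no active entry between them, using a fixed convention. Shift the part without the last row until an entry between the parts becomes zero. There are two directions in which to shift, and we obtain three rules.

- The two *pure rules* always take the positive direction, or always the negative direction.
- The *coin-tossing rule*, suggested in [12], chooses the direction of each shift by a fair coin.

If only one direction produces a zero, all three rules take it. We also consider the *uniform rule*, which draws a uniformly random vertex of $[y]$.

**Remark 1.2.** The closest earlier work is of four kinds.

1. *Globalization.* Li, Sun and Toh [13] combine regularized Newton steps with a line search. Ding, Feng and Li [5] extend vertex selection to general polyhedral projections and prove global convergence after adding a Wolfe line search. They note that [12] handles cycling only empirically.
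2. *Cycles.* Full Newton steps can cycle on complementarity problems with a P-matrix [2], and even with a positive definite matrix [3]. In these examples the matrix of the problem is chosen freely. Here the Hessian and the constraints are fixed, and only $\hat X$ varies.
3. *Lower bounds.* A linear lower bound is known for a globalized Newton-min method [7]. Exponential bounds are known for complementary pivoting [15] and for policy iteration [8], which is a Newton method with nonsymmetric Jacobians. Morris [14] proves a factorial bound for a randomized pivot rule on P-matrix problems.
4. *Simulation.* The idea of making an optimization algorithm carry out a computation comes from work on the simplex method [1, 6, 9]. We also borrow the electrical reading of quadratic programs [4], the use of complementary signals in monotone circuits [11], and the fact that a space-bounded probabilistic machine can wait for a very long run of equal coin tosses [10].

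### 1.2 Contributions

1. We give a $4\times4$ instance on which (1.1) cycles under every vertex rule (Proposition 2.1). Thus vertex selection cannot replace the line search in [5].
2. Among instances that admit a terminating execution, the shortest one has worst-case length $n^{\Theta(n)}$ (Theorem 4.1 and Corollary 4.3).
3. For the coin-tossing and uniform rules, the worst finite expected number of iterations is $2^{n^{\Theta(n)}}$. The lower bound holds with high probability on instances that both pure rules solve in $O(n)$ iterations (Theorem 4.2 and Corollary 4.3).
4. Choosing correctly between the two vertices of a one-dimensional class is PSPACE-hard (Theorem 4.4).

To our knowledge, neither a cycle nor a superpolynomial lower bound was known for this method. Matching the upper bounds requires a construction that stores $\Theta(n\log n)$ bits in the active set of an $n\times n$ problem and reads the vertex choices as input.

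## 2 Cycling and Upper Bounds

### 2.1 A Cycle for Every Vertex Rule

**Proposition 2.1.** *For*
$$
\hat X=\begin{bmatrix}1/2&-12/5&-4&1/2\\ 1/2&1/2&-4&-4\\ -12/5&1/2&1/2&-4\\ -4&-4&1/2&1/2\end{bmatrix},
$$
*and for every matrix close enough to it, the iteration (1.1) has a cycle of length four on which every equivalence class is a single point.*

*Proof.* Let $C$ be the set of the eight positions holding $1/2$. Put
$$
S_1=C\setminus\{(2,2)\},\quad S_2=C\cup\{(1,2)\},\quad S_3=C\setminus\{(2,1)\},\quad S_4=C\cup\{(3,1)\}.
$$
For $S_1$ we have $r=(1,2,-1,0)$ and $c=\frac12(-3,3,1,-1)$. For $S_2$ we have $r=\frac{12}{115}(6,-4,-6,0)$ and $c=\frac{12}{115}(-1,9,3,-3)$. The required sums can be read off from
$$
Y(y_{S_1})=\frac1{10}\begin{bmatrix}0&1&-25&10\\10&40&-15&-25\\-49&10&0&-55\\-55&-25&10&0\end{bmatrix},\quad
Y(y_{S_2})=\frac1{230}\begin{bmatrix}235&-192&-704&187\\-5&235&-944&-1088\\-720&187&43&-1136\\-944&-704&187&43\end{bmatrix}.
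$$
Thus $S(y_{S_1})=S_2$ and $S(y_{S_2})=S_3$, and neither point is a solution.

The matrix $X(y_{S_2})$ is connected. The matrix $X(y_{S_1})$ has two blocks, one of which is the entry $(4,3)$. Shifting the other block moves the zero entries $(3,3)$ and $(4,4)$ in opposite directions. So both classes are single points, by Lemma 1.1.

The data are invariant under simultaneously exchanging rows $1,3$, columns $1,2$ and columns $3,4$. This symmetry exchanges $S_1$ with $S_3$ and $S_2$ with $S_4$, which completes the cycle.

Finally, $S_1$ and $S_3$ are paths. The entries on them, including the zeros, are determined by the row and column sums and do not depend on $\hat X$. All other signs are strict and persist under small perturbations. ∎

### 2.2 Counting Active Sets

There are infinitely many classes, but only finitely many Newton iterates. Put $R=(2n)^{2n}$.

**Theorem 2.2.** *Let $\hat X$ and $y^0$ be arbitrary.*

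1. *If some execution terminates, then some execution terminates within $R$ iterations.*
2. *If the coin-tossing rule or the uniform rule terminates almost surely, then its expected number of iterations is at most $R^{R+1}$.*

*Proof.* Adding a small positive number to every $c_j$ preserves $S(y)$ and moves $y$ off the $n^2$ hyperplanes $Y_{ij}=0$. So the number of active sets is at most the number of regions of this arrangement, which is at most
$$
\sum_{k\le2n-1}\binom{n^2}{k}\le\Big(\frac{en}{2}\Big)^{2n}\le R.
$$
The next iterate depends only on $S(\tilde y^t)$. A shortest terminating execution therefore never repeats an active set, which proves item 1.

Both random rules define Markov chains on at most $R+1$ points. We claim that every positive transition probability is at least $1/R$.

- Each shift reduces the number of components of $S(y)$, so the coin-tossing rule uses fewer than $2n$ tosses per iteration.
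- A vertex $\tilde y$ of $[y]$ is determined by $S(\tilde y)$, because $Y(\tilde y)=X(y)$ on this connected set. So a class has at most $R$ vertices.

If termination is almost sure, then from every reachable point the chain terminates within $R$ steps with probability at least $R^{-R}$. Item 2 follows. ∎

## 3 A Newton Iteration that Follows an Automaton

In this section we build instances on which four Newton steps perform one step of a given automaton. The vertex choices supply its input bits.

### 3.1 Automata and Networks

An *automaton* is a ring of $m\ge4$ cells with contents $a_i\in\{1,\dots,q-1\}$. One step updates all cells simultaneously by
$$
a_i\leftarrow\phi_i(\sigma_i),\qquad\sigma_i=a_{i-1}+qa_i+q^2a_{i+1},
$$
where the $\phi_i$ are arbitrary functions into $\{0,\dots,q-1\}$. The automaton *halts* when a cell receives $0$. An automaton *with input* receives a bit $\xi$ in each step, and $q^3\xi$ is added to $\sigma_1$.

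A Turing machine with $m$ tape cells, $O(b)$ tape symbols and $O(1)$ control states is such an automaton with $q=O(b)$. Each cell stores its symbol and, if the head is there, the control state. The machine can read an input bit while its head rests on cell 1.

We first replace automata by a monotone model that is closer to the Newton step. Fix $d=12$.

**Definition 3.1 (network).** A *network* has $N$ *gates*, divided into four layers $L_0,\dots,L_3$ of equal size, with indices modulo 4. It also has:

- arcs $h\to g$, each leading from a layer to the next, such that each gate $g$ has $d_g\le d$ neighbours, written $h\sim g$;
- a pairing $g\leftrightarrow g'$ of $L_k$ with $L_{k+2}$, where $g'$ is the *partner* of $g$;
- an integer $Q\ge2$ and nondecreasing functions $f_g:\{0,\dots,dQ\}\to\{0,\dots,Q\}$, not identically zero, with $f_g(0)=0$.

A *state* is a triple $\omega=(k,x,P)$. Here $x$ gives each $h\in L_k$ an integer *value* $0\le x_h\le\max f_h$, and $P\subseteq L_{k+1}$ is the set of *armed* gates. Put $x_h=0$ for $h\notin L_k$, and put $s_g=\sum_{h\to g}x_h$. The next state is $(k+1,x^+,P^+)$, where
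$$
x_g^+=\begin{cases}f_g(s_g)&g\in P,\\0&g\notin P,\end{cases}\qquad P^+=\{h':x_h>0\}.\tag{3.1}
$$
A state is *full* if $x>0$ on $L_k$ and $P=L_{k+1}$. It is *at rest* if $x=0$ and $P=\emptyset$. A *run* is a sequence of consecutive states.

Call a gate *plain* if it has one predecessor and $f_g(s)=\min\{s,1\}$.

**Definition 3.2 (coin).** A network *with a coin* has two plain gates $h_0,h_1\in L_0$ with a common predecessor. Their partners are also plain and have a common predecessor. There are two further plain gates $g_0,g_1\in L_1$, the *readers*, whose predecessors are $h_0$ and $h_1$ respectively. Readers may also take the value 2.

A state now includes a *face* $\xi\in\{0,1\}$ and records whether the coin is *loose* or *locked*. It can be locked only if $k=0$, and it must be loose in a state at rest. States must treat $h_0,h_1$ alike in $x$ and $P$, and likewise their partners. This condition is preserved by (3.1). The following rules are added.

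1. If $h_0,h_1\in P$, the coin keeps its face and becomes locked. Otherwise it becomes loose, and its next face is *chosen freely*.
2. In a full state with a locked coin, the reader $g_\xi$ receives the value 2 instead of 1, and the other reader receives 1.
3. In any other state, a reader to which (3.1) assigns 1 receives 1 or 2. It will not matter which.

**Lemma 3.3.** *For every automaton and initial contents there is a network with $N=28m$ and $Q=10q^4$, with a coin if the automaton has input, and a full state $\omega_0$ with $k=0$ and any coin locked, such that the following holds for every run $\omega_0,\omega_1,\dots$. Feed the automaton the faces in $\omega_0,\omega_4,\omega_8,\dots$.*

1. *If it has not halted after $j$ steps, then $\omega_0,\dots,\omega_{4j+3}$ are full, and the values in $\omega_{4j}$ encode its contents after $j$ steps.*
2. *If it halts in step $j$, then the run is at rest by time $4j+O(m)$.*

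*Proof.* Put $D=8q^4$, and say that a gate has *code* $z$ if its value is $D+z$. Write $\bar a=q-1-a$. Let $\bar\sigma_i$ be obtained from $\sigma_i$ by replacing each content $a$ by $\bar a$ and $\xi$ by $1-\xi$. Then $\sigma_i+\bar\sigma_i$ is a constant. Cell $i$ gets gates with the following codes.

| Layer | Codes |
|---|---|
| $L_0$ | $a_i,\ \bar a_i$ |
| $L_1$ | $a_i,\ \bar a_i$ |
| $L_2$ | $a_i,\ qa_i,\ q^2a_i,\ \bar a_i,\ q\bar a_i,\ q^2\bar a_i$ |
| $L_3$ | $q\sigma_i+\phi_i(\sigma_i),\ \ q\sigma_i+q-1-\phi_i(\sigma_i),\ \ q\bar\sigma_i$ |

A gate in $L_1$ or $L_2$ has one predecessor, the gate for $a_i$ or $\bar a_i$ in the previous layer. If there is a coin, two more gates in $L_2$ convert the values $1+\xi$ of $g_1$ and $2-\xi$ of $g_0$ into the codes $q^3\xi$ and $q^3(1-\xi)$.

In $L_3$, the predecessors of the first two gates carry the summands of $\sigma_i$, and those of the third carry the summands of $\bar\sigma_i$. The first and third gates feed the gate for $a_i$ in $L_0$, and their codes sum to $\phi_i(\sigma_i)$ plus a constant. The second and third feed the gate for $\bar a_i$ in the same way. We make one exception: when $\phi_i(\sigma_i)=0$, the gate for $a_i$ in $L_0$ takes the *value* 0.

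In every case the desired value is a nondecreasing function of the intended input sum. Extend it to all $s$ by using the largest intended sum not exceeding $s$, and by 0 if there is none.

Codes are less than $2q^4$, and a gate has $\nu\le4$ predecessors. If one of them has value 0, the input is at most $(\nu-1)(D+2q^4)<\nu D$. For $\nu\geq2$ this is below every intended sum, and for $\nu=1$ it is zero. Hence
$$
\text{a gate with a predecessor of value 0 receives the value 0.}\tag{3.2}
$$

Fill each layer up to $7m$ gates with plain gates, including those of Definition 3.2. Except for the readers, attach these to cell gates of the previous layer, at most six to each. Then $d_g\le12$. Choose any pairing consistent with Definition 3.2. In $\omega_0$, give the cell gates of $L_0$ their initial codes and the plain gates the value 1. Item 1 follows by induction.

Suppose the gate for $a_i$ in $L_0$ has value 0. By (3.2), four steps later both gates in $L_0$ of each of the cells $i-1,i,i+1$ have value 0. After $O(m)$ steps this holds for all cells, and three steps after that the whole layer $L_3$ has value 0. All later values vanish, which proves item 2. ∎

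### 3.2 The Data Matrix

Fix a network with $Q\le N^{1/10}$ and an integer $n\ge12dN$. Put
$$
w=9d,\qquad p=\lceil N^{1/3}\rceil,\qquad B=\lceil\log_2N\rceil,\qquad\kappa_g=2d+d_g/2.
$$
In the rest of Section 3, $N$ is large. Asymptotic notation refers to $N\to\infty$, uniformly in the network, the state and $n$. We will use
$$
B\to\infty,\qquad(BQ)^2=o(p),\qquad p^2=o(N).\tag{3.3}
$$

We take $\hat X=X^0-n^{-2}\Theta$, where $X^0$ is doubly stochastic. Write $r_i=n^{-2}v_i$ and $c_j=-n^{-2}u_j$. Then
$$
Y_{ij}=X^0_{ij}+n^{-2}J_{ij},\qquad J_{ij}=v_i-u_j-\Theta_{ij}.
$$
We call $v_i,u_j$ *potentials* and $J_{ij}$ *currents*. Positions with $X^0_{ij}>0$ are *wires*, and they will always be active. Any other position is active exactly when its current is nonnegative.

The mechanism is as follows. A gate is normally held near potential 0 by many *clamps*. An armed gate has lost its clamps, so its potential jumps to about 1, with a small correction proportional to its input. This activates some of its *taps*, whose number is its value. It also activates a *trigger*, which removes the clamps of its partner two steps later.

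**Rows and columns.** Each gate has $w$ rows, $8d$ *trigger columns* and $2d$ *anchor columns*. Each arc has one column. The coin, if present, has one row and one column. The remaining rows, including the last, are *ground rows*, and there are at least $N$ of them. The remaining columns are *bus columns*, and there are at least $N+2$ of them.

| Type | Rows | Columns | $X^0$ | $\Theta$ |
|---|---|---|---|---|
| wire | of $h$ and $g$ | of the arc $h\to g$ | $1/(2w)$ | $0$ |
| wire | of $g'$ | trigger columns of $g$ | $1/w$ | $0$ |
| wire | of $g$ | anchor columns of $g$ | $(2d-d_g)/(4dw)$ | $\kappa_g/(2d)$ |
| wire | ground rows | all anchor and bus columns | see below | $0$ |
| clamp | of $g$ | $p$ bus columns | $0$ | $0$ |
| tap $j$ | of $g$ | $B$ bus columns | $0$ | $\tau_{g,j}$ |
| trigger | of $g$ | trigger columns of $g$ | $0$ | $\tau_{g,1}$ |
| wire | coin row | coin column | $1$ | $0$ |
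| $\alpha$ | one row of $h_1$ | coin column | $0$ | $1/2$ |
| $\beta$ | one row of $h_0$ | coin column | $0$ | $5/8$ |
| $\gamma$ | coin row | bus column $N+1$ | $0$ | $0$ |
| $\delta$ | coin row | bus column $N+2$ | $0$ | $1/8$ |

All other positions are *unused*, with $X^0_{ij}=0$ and $\Theta_{ij}=4$.

In each anchor or bus column, divide the mass still needed to reach 1 equally among the ground rows. This mass is at least $1/2$. All column sums of $X^0$ are now 1, and a row of a gate sums to $(d_g/2+8d+d-d_g/2)/w=1$. The ground rows have equal sums, which must then also be 1. Thus $X^0$ is doubly stochastic, and its positive entries are at least $1/(2n)$. The wires connect all rows and columns except those of the coin.

Number the gates $1,\dots,N$. The clamps and taps of gate number $i$ use distinct consecutive bus columns $i,i+1,\dots$, taken cyclically among the first $N$. A gate needs at most $p+BQ\le2p$ of them, so each bus column serves at most $2p$ gates. This sharing is what allows $n=O(N)$.

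**Thresholds.** Gate $g$ has taps $j=1,\dots,\max f_g$, with
$$
\tau_{g,j}=1+\frac{\lambda_{g,j}}{2\kappa_gp},\qquad\lambda_{g,j}=B\Big(\min\{s:f_g(s)\ge j\}-\frac12\Big).\tag{3.4}
$$
Given a state, let $\chi_h=1$ if $x_h>0$ and $\chi_h=0$ otherwise, and put
$$
\mu_h=\kappa_h+\tfrac12|\{g\in P:g\sim h\}|+4d(\chi_h-\chi_{h'}).
$$
This is a bounded multiple of $1/2$. Its first two terms sum to a number in $[2d,3d]$, so
$$
\mu_h\le-d\ \text{ if }h\in P^+,\qquad\mu_h\ge2d\ \text{ otherwise.}\tag{3.5}
$$
For a reader $g$, the sum $\sum_{h\sim g}\mu_h$ has the same value $C_g$ in all full states with $k=0$. We give each reader a second tap, defined by the first formula in (3.4) with
$$
\lambda_{g,2}=B+C_g+\frac1{8w}.\tag{3.6}
$$
All thresholds satisfy $\tau_{g,j}=1+O(BQ/p)$.

**The active set of a state.** For a state $\omega$, let $S_\omega$ consist of:

- all wires;
- the clamps of all gates outside $P$;
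- the trigger and the taps $1,\dots,x_h$ of each gate with $x_h>0$;
- if there is a coin, a set $T\subseteq\{\alpha,\beta,\gamma,\delta\}$.

For face 1, we take $T=\{\alpha\}$ if the coin is loose and $T=\{\alpha,\gamma,\delta\}$ if it is locked. For face 0, we take $T=\{\gamma\}$ if it is loose and $T=\{\alpha,\beta,\gamma\}$ if it is locked. The set $S_\omega$ is connected. Write $y_\omega=y_{S_\omega}$.

### 3.3 The Newton Step

**Lemma 3.4.** *If $N$ exceeds an absolute constant, the following holds for every state $\omega$ and $y=y_\omega$.*

1. *Every vertex of $[y]$ has active set $S_{\omega^+}$ for a next state $\omega^+$.*
2. *If no face is to be chosen, then $X(y)$ is connected. Otherwise $[y]$ is a segment with one endpoint for each face. In that case $y$ is an interior point if the coin is locked, and is the endpoint for the present face if the coin is loose.*
3. *If $\omega$ is at rest, then $F(y)=0$. If $\omega$ is full, then some column sum of $X(y)$ is at least $1+n^{-2}/2$.*
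4. *All entries of $Y(y)$ have absolute value at least $n^{-3}$, except that the entry in $T$ is zero when the coin is loose. Apart from the wire, $\alpha$ is the largest entry in the coin column and $\gamma$ is the largest in the coin row, each by a margin of at least $n^{-3}$.*

*Proof.* Since $S_\omega$ contains the support of $X^0$, the vector $y$ is characterized by the condition that the currents in $S_\omega$ sum to zero in every row and column.

**Step 1: the equations.** All ground rows satisfy the same equation, so they have the potential of the last row, which is 0. Let $v_g$ be the mean potential of the rows of $g$. The column of an arc between $h$ and $g$ has potential $(v_g+v_h)/2$. A trigger column of $g$ has potential $v_{g'}$ if $\chi_g=0$, and $(v_g+v_{g'}-\tau_{g,1})/2$ if $\chi_g=1$.

Let $I_g$ be the current of the position of $T$ lying in a row of $g$, and let $I_g=0$ if there is none. Let $U_g$ be the sum of the potentials of the anchor and bus columns joined to $g$ in $S_\omega$. Averaging the row equations of $g$ gives
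$$
\begin{aligned}
&\kappa_g(v_g-1)-\frac12\sum_{h\sim g}v_h+\mathbf 1_{g\notin P}\,pv_g+B\sum_{j=1}^{x_g}(v_g-\tau_{g,j})\\
&\qquad+4d\chi_g(v_g-v_{g'}-\tau_{g,1})+4d\chi_{g'}(v_g-v_{g'}+\tau_{g',1})+\frac{I_g}w=U_g.
\end{aligned}\tag{3.7}
$$

Let $z$ and $z'$ be the potentials of the coin row and the coin column. Their equations are
$$
z'-z=\sum_{e\in T\cap\{\gamma,\delta\}}J_e=\sum_{e\in T\cap\{\alpha,\beta\}}J_e.\tag{3.8}
$$
For a loose coin one of these sums is empty, so the current in $T$ is exactly zero. Thus $I_g\ne0$ only if $k=0$ and $g\in\{h_0,h_1\}$, and then $g\notin P\cup P^+$. Subtracting the equations of two rows of a gate shows that their potentials differ by at most $|I_g|/p$.

For $g\in P$, neither $g$ nor $g'$ lies in $L_k$. So (3.7) reduces to
$$
\kappa_g(v_g-1)=\frac12\sum_{h\sim g}v_h+U_g,\qquad g\in P.\tag{3.9}
$$
Here $U_g$ has only $2d$ terms, and no neighbour $h$ lies in $P$.

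**Step 2: rough estimates.** Let $\Lambda$ be one plus the largest absolute value of a potential. All currents are $O(\Lambda)$.

An anchor or bus column has at least $N$ wires to ground rows and $O(p)$ other positions in $S_\omega$. Its potential is therefore $O(\Lambda p/N)$. A row of a gate outside $P$ has $p$ clamps and $O(BQ)$ other positions in $S_\omega$, so its potential is $O(\Lambda BQ/p)$. By (3.9), the rows of armed gates have potential $1+O(\Lambda BQ/p)$.

By Step 1, each remaining potential is an affine function of boundedly many of these, with bounded coefficients. For the coin, this holds because (3.8) is a nonsingular system in $z,z'$ for each of the four sets $T$. Hence $\Lambda\le O(1)+o(\Lambda)$, and so $\Lambda=O(1)$. Using (3.3), the potentials are
$$
\begin{array}{ll}
o(1/p)&\text{on anchor and bus columns},\\
O(BQ/p)&\text{on rows of gates outside }P,\\
1+O(BQ/p)&\text{on rows of gates in }P.
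\end{array}\tag{3.10}
$$

**Step 3: the coin.** Solving (3.8) with (3.10) gives the following values, in units of $1/40$ and up to $o(1)$.

| $T$ | $h_0,h_1$ armed | $z$ | $z'$ | $J_\alpha$ | $J_\beta$ | $J_\gamma$ | $J_\delta$ |
|---|---|---|---|---|---|---|---|
| $\alpha$ | yes | $20$ | $20$ | $0$ | $-5$ | $20$ | $15$ |
| $\gamma$ | yes | $0$ | $0$ | $20$ | $15$ | $0$ | $-5$ |
| $\alpha$ | no | $-20$ | $-20$ | $0$ | $-5$ | $-20$ | $-25$ |
| $\gamma$ | no | $0$ | $0$ | $-20$ | $-25$ | $0$ | $-5$ |
| $\alpha,\gamma,\delta$ | no | $-2$ | $-11$ | $-9$ | $-14$ | $-2$ | $-7$ |
| $\alpha,\beta,\gamma$ | no | $-9$ | $-18$ | $-2$ | $-7$ | $-9$ | $-14$ |

The zero currents are exact, by Step 1. We now know that every potential lies in $[-\frac12-o(1),1+o(1)]$. So unused positions have current at most $-2$, and wires have $Y_{ij}\ge1/(2n)-4n^{-2}>n^{-3}$.

**Step 4: the gates.** Substitute (3.10) into (3.7). The errors are $O((BQ)^2/p)$ and $O(p)\cdot o(1/p)$, so
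$$
pv_h=Bx_h+\mu_h-I_h/w+o(1),\qquad h\notin P.\tag{3.11}
$$
Then (3.9) gives
$$
v_g=1+\frac{Bs_g+\sum_{h\sim g}(\mu_h-I_h/w)+o(1)}{2\kappa_gp},\qquad g\in P.\tag{3.12}
$$
We can now read off the remaining signs.

*Clamps.* The clamps of an armed gate have current $1+o(1)$. If $h\in P^+$, then $x_h=I_h=0$, and its clamps have current at most $(-d+o(1))/p$ by (3.5) and (3.11). For every other gate, they have current at least $(2d-1)/p$, since $|I_h|\le1/4$. Thus the clamps with negative current are exactly those of $P^+$.

*Taps and triggers of a gate outside $P$.* Their currents are at most $-\frac12+o(1)$, by (3.10) and Step 1. This agrees with $x_g^+=0$.

*Taps and trigger of an armed gate $g$.* By (3.4) and (3.12), tap $j\le\max f_g$ has current
$$
\frac{B\big(s_g-\min\{s:f_g(s)\ge j\}+\frac12\big)+O(1)}{2\kappa_gp}.
$$
Since $B\to\infty$, this is positive if $j\le f_g(s_g)$ and negative otherwise. The trigger current is $v_g-v_{g'}-\tau_{g,1}$. Since $x_{g'}=0$, equation (3.11) gives $v_{g'}=O(1/p)$. So the trigger current has the same form, and the same sign, as that of tap 1.

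*The second tap of an armed reader $g$.* If $s_g=0$, its current is $(-B+O(1))/(2\kappa_gp)<0$. Suppose $s_g=1$, and let $h_i$ be the predecessor of $g$. By (3.6), the current multiplied by $2\kappa_gp$ is
$$
\Big(\sum_{h\sim g}\mu_h-C_g\Big)+\frac{-40I_{h_i}-5}{40w}+o(1).
$$
The first term is a multiple of $1/2$, and $-40I_{h_i}$ is within $o(1)$ of $0$, $2$, $7$ or $9$. So the expression is bounded away from zero. In a full state the first term vanishes. If the coin is also locked, then $(-40I_{h_0},-40I_{h_1})$ is close to $(0,9)$ for face 1 and to $(7,2)$ for face 0. Hence the second tap is positive for $g_\xi$ and negative for the other reader, as Definition 3.2 requires.

All currents in this step have absolute value $\Omega(1/p)$, which exceeds $1/n$. Together with Step 3, this proves item 4. It also shows that $S(y)$ agrees with the active set of a next state outside the coin row and column.

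**Step 5: the class.** Without a coin, the wires make $X(y)$ connected, and items 1 and 2 follow. In the first two lines of the table, a positive entry joins the coin to the rest, so $X(y)$ is again connected. The nonnegative positions among $\alpha,\beta,\gamma,\delta$ are then exactly the locked set $T$ for the same face.

In the other four lines, $X(y)$ has two blocks, one of which is the coin. By Lemma 1.1, the class is obtained by adding the same number to $z$ and $z'$. Decreasing this number first produces a zero at $\alpha$ alone, and increasing it first produces a zero at $\gamma$ alone. These endpoints are distinct because $J_\alpha+J_\gamma<0$. They correspond to a loose coin with face 1 and face 0, and the table shows where $y$ lies. This proves items 1 and 2.

If $\omega$ is at rest, then $S(y)=S_\omega$, and so $F(y)=0$. If $\omega$ is full, a clamp outside $S_\omega$ has $Y_{ij}\ge n^{-2}/2$. The entries of $Y(y)$ in $S_\omega$ already sum to 1 in that column, which proves item 3. ∎

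### 3.4 Perturbations

**Lemma 3.5.** *Let $S$ be connected. If each entry of $\hat X$ changes by at most $\epsilon$, then each entry of $Y(y_S)$ changes by at most $2n^2\epsilon$.*

*Proof.* Let $\Delta$ be the change in $\hat X$, and let $Z_{ij}$ be the resulting change in $r_i+c_j$. The restriction $(\Delta+Z)_S$ has zero row and column sums, so it is orthogonal to $Z_S$. Hence $\|Z_S\|\le\|\Delta_S\|\le n\epsilon$. Every $Z_{ij}$ is an alternating sum of at most $2n-1$ entries of $Z_S$ along a path. ∎

Say that a property holds *robustly* for $\hat X$ if the entries of $\hat X$ are multiples of $n^{-6}$ in $[-1,2]$, and the property holds for every matrix within $n^{-6}$ of $\hat X$ entrywise.

**Proposition 3.6.** *Let $\omega_0$ be a full state whose coin is locked or absent. There is an $n\times n$ matrix for which the following holds robustly. Every execution from $y^0=0$ follows a run $\omega_0,\omega_1,\dots$, in the sense that $S(\tilde y^t)=S_{\omega_{t+1}}$. The class of $y^t$ is as described in Lemma 3.4(2). The execution stops if $\omega_t$ is at rest, and $\|F(y^t)\|>n^{-3}$ if $\omega_t$ is full.*

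*Proof.* Replace $\hat X$ by $Y(y_{\omega_0})$. This only translates the dual space, and moves $y_{\omega_0}$ to the origin. Round the entries to multiples of $n^{-6}$.

Rounding and a further perturbation change each entry by at most $2n^{-6}$. So the entries of $Y(0)$, and by Lemma 3.5 those of every $Y(y_\omega)$, change by at most $4n^{-4}$. The zero entry of a loose coin remains zero, since it is forced by the sums in the coin row and column.

By Lemma 3.4(4), all other signs are unchanged, and so are the positions of the largest entries in the coin row and column. These data determine the description of the class, the active sets of its vertices, and the equality $S(y_\omega)=S_\omega$ at rest. Column sums change by at most $4n^{-3}$, so Lemma 3.4(3) gives the bound on the residual. ∎

## 4 Lower Bounds for Vertex Rules

For large $n$, put
$$
m=\Big\lfloor\frac n{28\cdot12d}\Big\rfloor,\qquad b=\lfloor m^{1/50}\rfloor,\qquad L=b^{m-1}=n^{\Omega(n)}.
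$$
For an automaton with $q=O(b)$, Lemma 3.3 gives $Q=O(m^{0.08})\le N^{1/10}$ and $n\ge12dN$. So Proposition 3.6 applies. In the next two theorems $\eta>0$ is an absolute constant, $n$ is any sufficiently large integer, and $y^0=0$. Their lower bounds also hold for any stopping tolerance up to $n^{-3}$.

**Theorem 4.1.** *There are two $n\times n$ matrices for which the following holds robustly. Each admits only one execution of (1.1).*

1. *For the first matrix, the execution terminates after at least $n^{\eta n}$ iterations.*
2. *For the second, it enters a cycle of length at least $n^{\eta n}$.*

*At every iterate and at the solution, $F$ is differentiable with a nonsingular Jacobian.*

*Proof.* Use a Turing machine without input that keeps a counter with $m-1$ digits in base $b$ and repeatedly increments it, starting from zero. In the first version it halts on overflow, which takes at least $L$ steps. In the second it wraps around and passes through all $L$ counter values forever.

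Apply Lemma 3.3 and Proposition 3.6. There is no coin, so $X(y_\omega)$ is connected and $Y(y_\omega)$ has no zero entry for every state, including the state at rest. The same holds at $y^0$. This gives uniqueness of the execution and the last assertion.

The first execution terminates, but not before the machine halts. The second never terminates, and is eventually periodic because there are finitely many active sets. Different counter values give different active sets, so its period is at least $L$. ∎

We now come to the main result.

**Theorem 4.2.** *There is an $n\times n$ matrix for which the following holds robustly. Every class met by an execution is a point or a segment.*

1. *Each of the two pure rules terminates within $O(n)$ iterations.*
2. *The coin-tossing rule and the uniform rule terminate almost surely. With probability at least $1-2^{-\eta n}$, each needs more than $2^{n^{\eta n}}$ iterations.*

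*Proof.* Use a Turing machine with input that ignores its first bit, which is fixed by $\omega_0$, and then works in *passes*. In a pass it runs a base-$b$ counter from zero until overflow, and reads one bit at cell 1 before each increment. It halts at the end of the pass if all bits read in that pass were equal. The first pass uses 50 digits, and all later passes use $m-1$ digits. With markers on the tape, this needs $O(b)$ symbols and $O(1)$ control states. Apply Lemma 3.3 and Proposition 3.6.

Until the machine halts, Lemma 3.4(2) gives the following pattern.

- The iterate $y^{4j}$ is interior to a segment, and the chosen endpoint sets a face.
- Each of $y^{4j+1}$ and $y^{4j+2}$ is an endpoint of a segment, namely the one for the face chosen last.
- The class of $y^{4j+3}$ is a point. The face chosen at $y^{4j+2}$ is locked and becomes the next input bit.

The shifting procedure makes exactly one shift at $y^{4j}$ and none at the other three iterates. Its positive direction gives the bit 0, and its negative direction gives the bit 1. So a pure rule supplies a constant input, while the coin-tossing rule supplies independent fair bits. The uniform rule also supplies independent fair bits, through its choices at the iterates $y^{4j+2}$.

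With a constant input, the machine halts after the first pass. This takes $O(b^{50})=O(m)$ steps, and item 1 follows from Lemma 3.3(2).

With fair bits, the first pass ends in a halt with probability $2^{1-b^{50}}\le2^{1-m/2}$. Each later pass does so independently with probability $2^{1-L}$. The machine therefore halts almost surely, and so does the execution. The probability that it halts within $2^{L/2}$ passes is at most
$$
2^{1-m/2}+2^{1-L/2}.
$$
Since $m=\Omega(n)$ and $L=n^{\Omega(n)}$, item 2 follows. ∎

Combining these theorems with Theorem 2.2 gives the worst cases.

**Corollary 4.3.** *Consider all data $\hat X\in\mathbb R^{n\times n}$ and all starting points.*

1. *The largest finite length of a shortest terminating execution is $n^{\Theta(n)}$.*
2. *For both the coin-tossing rule and the uniform rule, the supremum of the finite expected iteration counts is $2^{n^{\Theta(n)}}$.*

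One might still hope for an efficient rule that terminates whenever some rule does. This is impossible unless P = PSPACE.

**Theorem 4.4.** *Suppose we are given a rational matrix $\hat X$ with the following promise: the class $[0]$ is a segment, every execution that first chooses one of its endpoints terminates, and no execution that first chooses the other endpoint terminates. It is PSPACE-hard to decide which endpoint is which.*

*Proof.* Fix a polynomial-space machine that decides a PSPACE-complete language. For a given word, build an automaton that ignores its first input bit, stores the second, and then runs this machine. It halts if the answer equals the stored bit, and loops forever otherwise. Here $q=O(1)$, and $m$ is polynomial in the length of the word and may be taken as large as Section 3 requires.

Construct the network and the matrix of Section 3.2 with $n=12dN$. Let $\omega_2$ be the state at time 2 of any run, and replace the data by $Y(y_{\omega_2})$. All of this takes polynomial time.

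By Lemma 3.4, the class $[0]$ is now a segment whose endpoints give the two values of the second input bit. Later bits are ignored. So the promise holds, and the endpoint at which $\alpha$ is active leads to termination exactly when the word is accepted. ∎

**Remark 4.5.** The instances of Theorem 4.1 are easy for a method with short steps. Their solution satisfies $\|y^0-y^*\|=O(n^{-3/2})$, and all wires are positive on the ball around $y^*$ through $y^0$. Each coordinate of a dual vector is an alternating sum of fewer than $2n$ terms $r_i+c_j$ along a path of wires to the last row. Hence the Jacobians of $F$ on this ball have eigenvalues in $[1/(4n^2),2n]$. The gradient iteration $y\leftarrow y-F(y)/(2n)$ therefore multiplies the distance to $y^*$ by at most $1-1/(8n^3)$ in each step.

## 5 Conclusion

Moving to a vertex makes every Newton step well defined, but it does not control the global behaviour of the method. There are cycles that no vertex rule avoids, and the best possible choices can need $n^{\Theta(n)}$ iterations. Randomizing the choice raises the worst finite expected time to $2^{n^{\Theta(n)}}$, and can turn an $O(n)$-step execution into a doubly exponential one.

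These are worst-case results, and the constants in Section 3 have not been optimized. They are consistent with the local convergence theorem and the experiments in [12]. We leave open whether cycles exist for $n=3$, and how likely they are for large Gaussian matrices.

## References

[1] I. Adler, C. Papadimitriou and A. Rubinstein, *On simplex pivoting rules and complexity theory*, IPCO 2014.

[2] I. Ben Gharbia and J. C. Gilbert, *Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a P-matrix*, Math. Program. 134 (2012), 349–364.

[3] F. E. Curtis, Z. Han and D. P. Robinson, *A globally convergent primal-dual active-set framework for large-scale convex quadratic optimization*, Comput. Optim. Appl. 60 (2015).

[4] J. B. Dennis, *Mathematical Programming and Electrical Networks*, MIT Press and Wiley, 1959.

[5] C. Ding, F. Feng and X. Li, *Semismooth Newton methods for degenerate polyhedral projection*, arXiv:2607.12551, 2026.

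[6] Y. Disser and M. Skutella, *The simplex algorithm is NP-mighty*, SODA 2015.

[7] J.-P. Dussault, M. Frappier and J. C. Gilbert, *A lower bound on the iterative complexity of the Harker and Pang globalization technique of the Newton-min algorithm for solving the linear complementarity problem*, EURO J. Comput. Optim. 7 (2019).

[8] J. Fearnley, *Exponential lower bounds for policy iteration*, ICALP 2010.

[9] J. Fearnley and R. Savani, *The complexity of the simplex method*, STOC 2015.

[10] J. Gill, *Computational complexity of probabilistic Turing machines*, SIAM J. Comput. 6 (1977).

[11] L. M. Goldschlager, *The monotone and planar circuit value problems are log space complete for P*, SIGACT News 9 (1977).

[12] H. Hu, H. Im, X. Li and H. Wolkowicz, *A semismooth Newton-type method for the nearest doubly stochastic matrix problem*, arXiv:2107.09631, 2021.

[13] X. Li, D. Sun and K.-C. Toh, *On the efficient computation of a generalized Jacobian of the projector over the Birkhoff polytope*, arXiv:1702.05934, 2017.

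[14] W. D. Morris, Jr., *Randomized pivot algorithms for P-matrix linear complementarity problems*, Math. Program. 92 (2002).

[15] K. G. Murty, *Computational complexity of complementary pivot methods*, Math. Programming Study 7 (1978).
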